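\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Zp}{\mathbb Z_p}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}

\title{Markovianization Is a Nearly Optimal Algorithm\\ for Controlled Hawkes Jump-Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, kernel by kernel, how much computation is needed to control a Hawkes jump-diffusion with accuracy $\eps$. The physical dimension and the Lipschitz constants are fixed. The lower bounds assume the randomized Exponential Time Hypothesis, and they apply to all algorithms, including reinforcement learning. For every efficiently computable integrable kernel, the problem can be solved in time polynomial in $1/\eps$ if and only if the kernel is an exponential polynomial. If its exact Markovian lift has $K$ factors, the best exponent of $1/\eps$ lies between constant multiples of $K/\log K$ and $K$. For every analytic kernel that is positive at the origin, the same comparison holds along the whole scale of accuracies, with $K$ the number of factors needed to approximate the kernel within a power of $\eps$. For the shifted power law, time $\exp(O(\log^2(1/\eps)))$ suffices and time $\exp(o(\log^2(1/\eps)/\log\log(1/\eps)))$ does not. The lower bounds already hold for a planar system with known linear dynamics, whose controller has no influence on the events.
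\end{abstract}

\section{Introduction}

Network defenders, insurers and market makers all act on streams of events in which each event makes further ones more likely. The risk they face depends on the times of all past events, and so does the best response. In practice this history is compressed into a few exponentially decaying averages, which are then treated as state variables. Higher accuracy calls for more averages, and each one adds a dimension to the dynamic programming equation. One may hope that this growth is a defect of the method, and that simulation, neural networks or a better summary of the past will remove it. We show that, in the worst case, they cannot. Up to a logarithm, the number of averages that the kernel requires is the exponent in the running time of the best possible algorithm.

\subsection{Hawkes control: Markovian lifts, learning, and complexity}

The self-exciting process of Hawkes \cite{Hawkes} has intensity
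\[
\lambda_t=\mu+\int_{(0,t)}\phi(t-s)\dd N_s .
\]
For exponential and Erlang kernels, finitely many auxiliary variables make it Markov \cite{DLO}, and classical control theory applies \cite{BCR}. Khabou and Talbi \cite{KT} approximate a general kernel by sums of exponentials and prove that the optimal values converge. The same device is used for Volterra equations \cite{AE,BB}. Bielecki, Mastrolia and Yan \cite{BMY} prove convergence for controlled kernels and build a model-free actor--critic method, Hawkes CT-DDPG, on the exponential filters. They test it on exponential, Erlang and power-law kernels, and leave the analysis of the training error open. For market making, Acero, Plank and Zhang \cite{APZ} bound the loss of policies based on such filters, again up to the training error.

These results bound the error of a lift. They do not say what it costs to solve the lifted problem, or whether another route is cheaper. The classical lower bound for dynamic programming \cite{CT} counts evaluations of unknown coefficients. Here the coefficients depend on a fixed number of variables, so polynomially many evaluations always suffice (Remark~\ref{rem:pspace}). Moreover, randomization does remove the curse of dimensionality from some dynamic programs \cite{Rust}.

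The closest lower bounds that we know concern other models. Papadimitriou and Tsitsiklis \cite{PT} relate solvability in time polynomial in $1/\eps$ of a decentralized problem with Lipschitz data to the question $\mathsf P=\mathsf{NP}$. Golowich, Moitra and Rohatgi \cite{GMR} show that planning in observable, partially observed decision processes takes quasi-polynomial time under the Exponential Time Hypothesis. Their reduction designs the transition law. In our setting the kernel is given and arbitrary, the dynamics are fixed and fully observed, and only the running cost may be designed. We are not aware of an earlier lower bound for general algorithms in Hawkes control.

\subsection{Optimality of Markovianization: the big picture}

Let $K(\delta)$ be the least number of factors in a linear Markovian lift that reproduces $\phi$ within $\delta$. Our results are the following, with $c_0,C$ positive constants.
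\begin{itemize}
\item For every integrable kernel, the best exponent $\omega(\phi)$ in a running time $\eps^{-\omega}$ satisfies
\[
c_0\,\frac{K(0)}{\log(K(0)+2)}\le 1+\omega(\phi)\le C\,(K(0)+1),
\]
and it is infinite if $K(0)=\infty$ (Theorem~\ref{thm:rank}).
\item For every analytic kernel with $\phi(0)>0$ and $K(0)=\infty$, time $\eps^{-CK(\eps^C)}$ suffices, while time $\eps^{-c_0K(\eps^{c_0})/\log K(\eps^{c_0})}$ does not (Theorem~\ref{thm:analytic}).
\end{itemize}
The lower bounds also apply to the total time spent on training and running a near-optimal policy. In particular, for the power-law kernel of \cite{BMY}, no learning method has a polynomial-time guarantee over Lipschitz costs.

The upper bound is dynamic programming on a quantized lift. The lower bound has three ingredients. The first is a way of storing random numbers. If $K$ is at least $2p$, then $p$ events that fall in a short window leave a trace in the later intensity from which their power sums, and hence their times, can be recovered. Such a burst has polynomially small probability and stores about $p\log(1/\eps)$ bits.

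The second ingredient is the sum-check protocol of Lund, Fortnow, Karloff and Nisan \cite{LFKN}, viewed as a game against nature \cite{Pap}. The controller is the prover, and the digits of the event times are the random challenges. A single event supplies many rounds. While waiting for it, the controller must walk through the tree of possible challenges and keep its commitments in the physical state.

The third ingredient lets the cost depend on the stored numbers, although the cost only sees the physical state. The controller is asked to report them. Each report is audited, with small probability, against later events by a quadratic scoring rule \cite{Brier}. The use of scoring rules to keep a prover honest is due to Azar and Micali \cite{AM}.

Section~\ref{sec:model} describes the control problem and the model of computation. Section~\ref{sec:upper} proves the upper bound. Section~\ref{sec:lower} contains the reduction and the main theorems. Section~\ref{sec:examples} applies them to the three kernels of \cite{BMY}.

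\section{Mathematical framework and model of computation}\label{sec:model}

We choose the unit of time so that the horizon is $1$. Let $W$ be a $d_W$-dimensional Brownian motion and $\Pi$ an independent Poisson measure on $(0,1]\times\R_+$ with intensity $\dd t\dd\theta$. Let $(\mathcal F_t)$ be their augmented filtration. A control is a predictable process with values in $A=[-1,1]^{d_a}$. The controlled system is
\begin{equation}\label{eq:system}
\left\{\begin{aligned}
\dd X_t&=b(t,X_t,a_t)\dd t+\sigma(t,X_t,a_t)\dd W_t+\gamma(t,X_{t-},a_t)\dd N_t,\qquad X_0=0\in\R^{d_x},\\
N_t&=\int_{(0,t]}\int_0^\infty\mathbf 1_{\{\theta\le\lambda_s\}}\,\Pi(\mathrm ds,\mathrm d\theta),\\
\lambda_t&=\mu(t,X_{t-},a_t)+Q(a_t)\int_{(0,t)}\phi(t-s)\dd N_s ,
\end{aligned}\right.
\end{equation}
and the value is
\[
V=\inf_a\E\Big[\int_0^1c(t,X_t,a_t)\dd t+g(X_1)\Big].
\]
This is the model of \cite{BMY} with one event type and a separable kernel.

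\begin{assumption}[Standing assumptions]\label{ass:standing}
The numbers $d_x,d_a\ge2$, $d_W\ge1$ and $L,\kappa\ge1$ are fixed.
\begin{enumerate}
\item[(S1)] The maps $b,\sigma,\gamma,\mu,Q,c,g$ are bounded by $L$ and $L$-Lipschitz in all their arguments, and $\mu,Q\ge0$.
\item[(S2)] The kernel $\phi:[0,1]\to[0,\infty)$ is Borel and integrable. Some algorithm, given integers $j\le n$, computes $\int_0^{j/n}\phi$ within $1/n$ in time $O(n^\kappa)$.
\end{enumerate}
\end{assumption}

The counting process is dominated by a linear Hawkes process with baseline $L$ and kernel $L\phi$, which does not explode. Solving from one event to the next therefore gives a unique strong solution. We identify kernels that agree almost everywhere.

Throughout, the kernel is fixed and algorithms may be tailored to it. An \emph{instance} is a tuple of maps as in (S1). It is accessed through an oracle that returns their values at rational points with any requested accuracy.

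\begin{definition}[Solvers and learners]
A \emph{solver} is a randomized Turing machine that, given $\eps$ and the oracle of any instance, outputs a number within $\eps$ of $V$ with probability at least $2/3$.

A \emph{learner} receives the same input, chooses a mesh $h$ with $1/h\in\mathbb N$, and may also run independent episodes of \eqref{eq:system}. At each multiple of $h$ it is told the number of events so far and the state within $h$, and it chooses the action for the next interval. The expected cost of its last episode must be at most $V+\eps$.

The \emph{running time} $\mathcal T(\eps)$ is the largest number of steps over all instances and runs, where each decision takes at least one step. We denote by $\omega(\phi)$ the infimum of the $q$ for which some solver has $\mathcal T(\eps)=O(\eps^{-q})$, with $\inf\emptyset=\infty$.
\end{definition}

A learner can compute exponential filters and sampled costs from these data. It has more information than a model-free method, which only strengthens a lower bound.

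\begin{definition}[Number of factors]
An \emph{exponential polynomial of order at most $m$} is a real solution of $P(\partial)\psi=0$, where $P$ is a nonzero real polynomial of degree at most $m$. For $\delta\ge0$, we let $K(\delta)\in\{0,1,\dots,\infty\}$ be the least $m$ for which such a $\psi$ satisfies $\|\phi-\psi\|_{L^\infty(0,1)}\le\delta$.
\end{definition}

These $\psi$ are exactly the functions $u^\top e^{\tau G}v$ with $G\in\R^{m\times m}$. The memory $\int\psi(t-s)\dd N_s$ then equals $u^\top Z_t$, where $\dd Z_t=GZ_t\dd t+v\dd N_t$. The mixtures $\sum_{k\le m}q_ke^{-\beta k\tau}$ of \cite{KT,BMY} are examples.

The lower bounds use the following standard hypothesis \cite{IP,CIKP}.

\begin{assumption}[Randomized Exponential Time Hypothesis]\label{ass:eth}
For some $s>0$, no randomized algorithm with error probability at most $1/3$ decides the satisfiability of $3$-CNF formulas with $\ell$ variables in time $O(2^{s\ell})$.
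\end{assumption}

\section{Dynamic programming on a Markov approximation}\label{sec:upper}

We take as memory variable the contribution of past events to the future intensity, and quantize it greedily. The algorithm adapts to the best lift without having to find it.

\begin{proposition}\label{prop:upper}
If $\phi$ is Lipschitz, there is a deterministic solver such that, for all small $\eps$,
\[
\mathcal T(\eps)\le\eps^{-C(1+\min\{K(\eps^C),\,\log(1/\eps)\})}.
\]
The constant $C$ depends only on the dimensions, $L$, $\kappa$ and $\|\phi\|_\infty$.
\end{proposition}

\begin{proof}
Assume that $1/\eps$ exceeds the Lipschitz constant of $\phi$. We write $P$ for any quantity bounded by $\eps^{-C}$ that does not depend on the parameters $h,d$ below.

\paragraph{Step 1: truncation.}
The process $N$ is dominated by a pure birth process with rates $C(1+k)$, which has a geometric law at time $1$. Hence $\Prob(N_1\ge n)\le\eps^2$ under every control, for some $n=\lceil C\log(1/\eps)\rceil$. We set the intensity to zero after the $n$-th event. This changes $V$ by $O(\eps^2)$, and we keep the notation $V$. The state at time $t$ is $\xi=(x,k,z)$, where $k\le n$ is the number of events and
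\[
z(u)=\sum_{j\le k}\phi(u-\tau_j),\qquad u\in[t,1],
\]
with $\tau_j$ the event times. We measure $z$ in the supremum norm. The intensity is $\lambda(t,\xi,a)=\mathbf 1_{\{k<n\}}(\mu(t,x,a)+Q(a)z(t))\le Cn$.

\paragraph{Step 2: stability.}
Run two copies with the same noise and the same initial $k$. Suppose that their initial $x$, their initial $z$ and their controls differ by at most $d$. Allow also the coefficients of one copy to be evaluated at $X_t+e_t$, with $e$ predictable and $|e_t|\le d$. Let $\zeta$ be the first time at which an atom of $\Pi$ is accepted by only one copy. Before $\zeta$ the difference of the curves does not change. It\^o's formula and Gronwall's lemma give $\E[|X_t-X'_t|^2\mathbf 1_{\{t<\zeta\}}]\le e^{Cn}d^2$. Consequently
\[
\Prob(\zeta\le1)=\E\int^{\zeta\wedge1}|\lambda_t-\lambda_t'|\dd t\le Pd .
\]
Since costs are bounded and Lipschitz, the expected costs differ by at most $Pd$.

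Let $t_i=ih$, with $1/h\in\mathbb N$. Let $v_i(\xi)$ be the value at time $t_i$ over controls that are constant on each $(t_j,t_{j+1}]$. It is bounded, it is $P$-Lipschitz in $(x,z)$, and
\begin{equation}\label{eq:bellman}
v_i(\xi)=\min_{a\in A}\E^a_{t_i,\xi}\Big[\int_{t_i}^{t_{i+1}}c\dd t+v_{i+1}(\xi_{t_{i+1}})\Big].
\end{equation}

\paragraph{Step 3: piecewise constant controls suffice.}
We use Krylov's method of shaking the coefficients \cite{Krylov}. Define $v_i^d$ like $v_i$, with the shift $e$, $|e|\le d$, as an additional action. Then $|v_i^d-v_i|\le Pd$ by Step~2. The process with action $(a,e)$ started at $x-e$ is a translate of the process with action $a$ started at $x$. So the mollification $u_i$ of $v_i^d$ in $x$, at scale $d$, satisfies
\begin{equation}\label{eq:sub}
u_i(\xi)\le\E^a_{t_i,\xi}\Big[\int_{t_i}^{t_{i+1}}c\dd t+u_{i+1}(\xi_{t_{i+1}})\Big]\qquad\text{for all }a\in A.
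\end{equation}
Writing $u=u_{i+1}$, put
\[
H_i(t,\xi,a)=c+b\cdot\nabla_xu+\tfrac12\operatorname{Tr}(\sigma\sigma^\top\nabla_x^2u)+\lambda\big[u(x+\gamma,k+1,z+\phi(\cdot-t))-u(\xi)\big].
\]
This function is bounded by $Pd^{-2}$ and is $Pd^{-2}$-Lipschitz in $(t,x)$. During one step an event has probability at most $Ph$, and the continuous part of $X$ moves by $O(\sqrt h)$ in mean. By Dynkin's formula, for every control,
\[
\E\Big[\int_{t_i}^{t_{i+1}}\!c\dd t+u_{i+1}(\xi_{t_{i+1}})\Big|\mathcal F_{t_i}\Big]
=u_{i+1}(\xi_{t_i})+\E\Big[\int_{t_i}^{t_{i+1}}\!H_i(t_i,\xi_{t_i},a_t)\dd t\Big|\mathcal F_{t_i}\Big]+O(Pd^{-2}h^{3/2}).
\]
For constant controls, this and \eqref{eq:sub} give $u_{i+1}+h\min_aH_i(t_i,\cdot,a)\ge u_i-Pd^{-2}h^{3/2}$. Inserting this bound for an arbitrary control and summing over $i$ gives $V\ge v_0(0)-Pd-Pd^{-2}\sqrt h$. With $d=h^{1/6}$ we obtain $0\le v_0(0)-V\le Ph^{1/6}$.

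\paragraph{Step 4: quantization of the memory.}
We build lists $\mathcal Z_{i,k}$ of curves on $[t_i,1]$, each stored as $k$ grid times. At time $0$ there is only the zero curve. The candidates for $\mathcal Z_{i+1,k}$ are the curves in $\mathcal Z_{i,k}$ and the curves $z+\phi(\cdot-t_i)$ with $z\in\mathcal Z_{i,k-1}$. We scan them, computing distances within $h^2$, and keep a candidate if its computed distance to every curve already kept exceeds $2h^2$. Each candidate is then within $3h^2$ of a kept curve, and the kept curves are $h^2$-separated.

Clearly $|\mathcal Z_{i,k}|\le h^{-n}$. Put $m=K(h^2/4n)$. The translates of an exponential polynomial of order at most $m$ lie in a space of dimension at most $m$. Every curve is within $h^2/4$ of this space and has norm at most $Cn$. Comparing volumes gives $|\mathcal Z_{i,k}|\le(Cn/h^2)^m$.

\paragraph{Step 5: backward induction.}
Let $\bar X$ be the position at $t_{i+1}$ of the diffusion without jumps, and evaluate $c,\lambda,\gamma$ at $(t_i,\xi,a)$. Up to $O(Ph^{3/2})$, the expectation in \eqref{eq:bellman} equals
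\[
hc+h\lambda\,v_{i+1}\big(x+\gamma,k+1,z+\phi(\cdot-t_i)\big)+(1-h\lambda)\,\E\,v_{i+1}(\bar X,k,z).
\]
We restrict $a$ to a grid of mesh $h^2$ and replace curves by their representatives. We replace $\bar X$ by its Euler scheme with step $h^3$, with Brownian increments truncated at size $h$. We round increments and positions to a lattice of mesh $h^5$. Each of these changes costs $O(Ph^{3/2})$. Only $h^{-C}$ positions are reachable, and the law of the rounded scheme can be computed within $h^2$ in total variation in time $h^{-C}$.

The recursion is nonexpansive in the supremum norm, so it returns $v_0(0)$ within $P\sqrt h$. Its running time is polynomial in $1/h$ and $\max|\mathcal Z_{i,k}|$. We conclude by taking for $h$ a large enough power of $\eps$.
\end{proof}

\begin{remark}[A complexity hypothesis is needed]\label{rem:pspace}
The algorithm uses only $\eps^{-C}$ values of the coefficients, at points fixed in advance. If Step~4 is omitted and the recursion is evaluated depth first, it runs in space $\eps^{-C}$. Thus $\mathsf P=\mathsf{PSPACE}$ would give $\omega(\phi)<\infty$ for every Lipschitz kernel. An unconditional version of the results below would separate these two classes.
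\end{remark}

\section{Lower bounds for solvers and learners}\label{sec:lower}

All instances in this section have $g=0$ and the same dynamics,
\begin{equation}\label{eq:hard}
\dd X_t=\tfrac14a_t\dd t+e_1\dd N_t\in\R^2,\qquad \lambda_t=1+\int_{(0,t)}\phi(t-s)\dd N_s,
\end{equation}
where $e_1=(1,0)$. Further coordinates, if any, are idle. Only $c$ varies.

We fix an integer $m_\phi\ge\sup_t\E\lambda_t+\E N_1^2$. The right-hand side is finite. Indeed, if $\mathsf r\in L^1(0,1)$ is the resolvent of $\phi$ and $\widetilde N=N-\int\lambda\dd t$, then $\E\lambda_t=1+\int_0^t\mathsf r$ and $N-\E N=\widetilde N+\mathsf r*\widetilde N$.

\subsection{Sparse formulas}

We call a CNF formula \emph{sparse} if each variable occurs at most three times and there is at most one satisfying assignment.

\begin{lemma}\label{lem:sat}
Under Assumption~\ref{ass:eth}, there is $s_0>0$ such that no randomized algorithm decides the satisfiability of sparse formulas with $\ell$ variables in time $O(2^{s_0\ell})$. This remains true if the algorithm is also given two integers in $[1,\ell]$ that depend only on $\ell$.
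\end{lemma}

\begin{proof}
The two integers can be dispensed with at polynomial cost. Try every pair with a time limit, use the algorithm to fix the variables one at a time, and accept only if a satisfying assignment is found. To keep $\ell$ unchanged, a fixed variable is substituted and retained in a unit clause.

We use two published results. First, if for every $\eta>0$ the satisfiability of $3$-CNF formulas with at most one solution can be decided in randomized time $O(2^{\eta\ell})$, then the same holds for all $3$-CNF formulas \cite{CIKP}. Second, for every $\eta>0$, a $3$-CNF formula can be written in time $2^{\eta\ell}\ell^{O(1)}$ as a disjunction of at most $2^{\eta\ell}$ such formulas in the same variables, each with at most $C_\eta\ell$ clauses \cite{IPZ}.

If the original formula has at most one solution, so does each term of the disjunction. In each term, replace the occurrences of a variable by new variables tied by a cycle of implications. The result is a sparse formula with at most $3C_\eta\ell$ variables. If no $s_0$ existed, the original formula could be decided in time $2^{2\eta\ell}\ell^{O(1)}$ for every $\eta$, contradicting Assumption~\ref{ass:eth}.
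\end{proof}

\subsection{Finite-state problems inside the planar system}

\begin{definition}
A \emph{finite-state problem} of size $H$ has states $0,\dots,H-1$, a number of steps $I\le H$ and a cap $\bar n\le H$. For $1\le i\le I$ and $0\le n\le\bar n$, it has nonempty sets of legal moves $\Gamma_i(s,n)$ and rational costs $|\mathsf c_i(s,s',n)|\le H$. Put $t_i=i/(I+1)$ and $n_i=N_{t_i}\wedge\bar n$. A strategy is a sequence of $\mathcal F_{t_i}$-measurable states $s_i\in\Gamma_i(s_{i-1},n_i)$ with $s_0=0$. Its cost is $\E\sum_i\mathsf c_i(s_{i-1},s_i,n_i)$. We write $U^-$ for the least cost, and $U^+$ for the least cost when $s_i$ must be a function of $(n_1,\dots,n_i)$.
\end{definition}

In \eqref{eq:hard}, the law of the future of $N$ given $\mathcal F_t$ depends only on the past of $N$. By backward induction, $U^-$ is therefore attained by a strategy in which $s_i$ is a Borel function of the event times in $(0,t_i]$. We only consider such strategies when bounding $U^-$ from below.

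\begin{lemma}[Embedding]\label{lem:embed}
Given a finite-state problem and a rational $\delta\in(0,1)$, there are an integer $\Lambda_0\le(2Hm_\phi/\delta)^C$ and a $1$-Lipschitz cost $c$, bounded by $1$, such that the value of \eqref{eq:hard} satisfies
\[
U^--\delta\le\Lambda_0V\le U^++\delta .
\]
The constant $C$ is absolute. The integer $\Lambda_0$, and the exact value of $c$ at a rational point, can be computed from the tables of the problem in polynomial time.
\end{lemma}

\begin{proof}
Give illegal moves the cost $\Theta=3H^2$. A path with an illegal move then costs more than any legal path. Allowing such moves does not change $U^-$, since a strategy can switch to legal play instead of making its first illegal move.

Let $0<\theta\le1/(5(I+1))$ and $\varrho=\theta/(4H)$. For real $y,y'$ put
\[
\bar{\mathsf c}_i(y,y',n)=\Theta\wedge\min_{s,s'}\Big\{\mathsf c_i(s,s',n\wedge\bar n)+\frac{4\Theta}{\varrho}\big(|y-\varrho s|+|y'-\varrho s'|\big)\Big\}.
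\]
Let $[y]$ be the smallest state $s$ that minimizes $|y-\varrho s|$. Every pair other than $([y],[y'])$ contributes at least $\Theta$ to the minimum. Hence $\bar{\mathsf c}_i(y,y',n)\ge\mathsf c_i([y],[y'],n\wedge\bar n)$, with equality at the points $(\varrho s,\varrho s')$.

The two coordinates of $Y_t=\frac14\int_0^ta_s\dd s$ serve as registers and are rewritten in turn. Let $j(i)\in\{1,2\}$ have the parity of $i$. Let $\zeta_i$ be the trapezoid function equal to $1$ on $[t_i-2\theta,t_i-\theta]$ and to $0$ outside $(t_i-3\theta,t_i)$. Let $\varsigma_i$ be the tent function on $[t_i,t_i+2\theta]$ with integral $1$. Define
\[
c^{n}(t,y,a)=\sum_{i=1}^I\varsigma_i(t)\,\bar{\mathsf c}_i\big(y^{j(i-1)},y^{j(i)},n\big)+\frac{2I\Theta}{\varrho}\sum_{j=1}^2|a^j|\Big(1-\sum_{i:\,j(i)=j}\zeta_i(t)\Big).
\]
Let $\chi$ be the trapezoid function equal to $1$ on $[-\frac14,\frac14]$ and to $0$ outside $(-\frac12,\frac12)$. Put
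\[
c(t,x,a)=\Lambda_0^{-1}\sum_{n\ge0}\chi(x^1-n)\,c^n(t,x-ne_1,a),
\]
where $\Lambda_0\le(H/\theta)^C$ is an integer that bounds the sum and its Lipschitz constant. Since $|Y^1_t|\le\frac14$, we have $\Lambda_0c(t,X_t,a_t)=c^{N_t}(t,Y_t,a_t)$.

Let $E$ be the event that $N$ jumps in one of the intervals $[t_i-2\theta,t_i+2\theta]$. Then $\Prob(E)\le4I\theta m_\phi$.

Take any control, and set $s_i=[Y^{j(i)}_{t_i}]$. Let $Z$ be the time integral of the last sum in $c^n$, without its prefactor. On $[t_i,t_i+2\theta]$, the two registers are within $Z/4$ of $Y^{j(i-1)}_{t_{i-1}}$ and $Y^{j(i)}_{t_i}$. These displacements save at most $2I\Theta Z/\varrho$ in total, which is the penalty paid. Hence
\[
\int_0^1c^{N_t}(t,Y_t,a_t)\dd t\ge\sum_i\mathsf c_i(s_{i-1},s_i,n_i)-2I\Theta\mathbf 1_E .
\]
Conversely, take a strategy attaining $U^+$ and feed it the counts at the times $t_i-2\theta$. Move register $j(i)$ to $\varrho s_i$ during $(t_i-2\theta,t_i-\theta]$, which the choice of $\varrho$ permits, and stay at rest otherwise. No penalty is paid, and outside $E$ the cost is that of the strategy. Both inequalities follow once $8I^2\Theta\theta m_\phi\le\delta$.
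\end{proof}

\subsection{Reading event times from the memory}

For a Lipschitz function $w$ on $\R$ that vanishes outside $[0,1]$, put
\[
f_w(s)=\int_0^1w(s+\tau)\phi(\tau)\dd\tau .
\]
An event at time $s$ contributes $f_w(s)$ to $\int w\lambda\dd t$. We look for test functions whose responses $f_w$ are close to monomials near $0$.

\begin{definition}\label{def:resolving}
Let $p\ge1$ and $R\ge\max\{4^p,e^{1+p\|\phi\|_1},m_\phi\}$ be integers, and put $\rho_0=R^{-1/p}$. The kernel is \emph{$(p,R)$-resolving} if
\begin{enumerate}
\item[(i)] there are $R$-Lipschitz functions $w_1,\dots,w_p$, vanishing outside $[2\rho_0,1]$, such that $|f_{w_k}(s)-s^k|\le Rs^{2p}$ for $s\in[0,\rho_0]$;
\item[(ii)] $\prod_{j=0}^{p-1}\big(1+j\inf_{(0,\rho_0]}\phi\big)\ge p^p/R$.
\end{enumerate}
\end{definition}

This property is preserved when $R$ increases.

\begin{lemma}\label{lem:general}
If $K(0)\ge2p$, then $\phi$ is $(p,R)$-resolving for some $R$.
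\end{lemma}

\begin{proof}
For some $t_0\in(0,1)$, the kernel is not an exponential polynomial of order at most $2p-1$ on $(t_0,1)$. Otherwise the exponential polynomials obtained for different $t_0$ would coincide by analyticity, and $K(0)$ would be less than $2p$.

For $w\in C_c^\infty(t_0,1)$, the function $f_w$ is smooth and $f_w^{(i)}(0)=(-1)^i\langle\partial^i\phi,w\rangle$. These functionals, for $0\le i<2p$, are linearly independent, because a linear relation would be a differential equation for $\phi$ on $(t_0,1)$. So there are $w_k$ with $f^{(i)}_{w_k}(0)=i!\,\mathbf 1_{\{i=k\}}$ for $i<2p$. Taylor's formula gives (i) for large $R$, and (ii) holds once $R\ge p^p$.
\end{proof}

For analytic kernels we need $R$ to be polynomial in the accuracy. The next lemma shows that an approximate differential equation forces a good lift. The division argument follows the classical construction of fundamental solutions; see \cite{Hormander}.

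\begin{lemma}\label{lem:indep}
Let $\phi$ be analytic on a neighbourhood of $[0,1]$. There is $C=C(\phi)$ with the following property. If $m\ge1$, $\delta\in(0,1)$ and $K(\delta)>m$, then every real combination $\varphi=\sum_{i=0}^m\alpha_i\phi^{(i)}/i!$ with $\max_i|\alpha_i|=1$ satisfies
\[
\sup_{[5/8,\,7/8]}|\varphi|\ge(2^{-m}\delta)^C .
\]
\end{lemma}

\begin{proof}
Let $\phi$ be holomorphic and bounded within distance $4r$ of $[0,1]$. By Cauchy's estimates, $|\varphi|\le C^m$ within distance $3r$. By the two-constants theorem, within distance $2r$ we have
\[
|\varphi|\le E:=C^m\Big(\sup_{[5/8,\,7/8]}|\varphi|\Big)^{1/C}.
\]
Let $\chi$ be the indicator of $[-r/2,1+r/2]$ convolved with $m+3$ centred uniform densities of length $r/(m+3)$. Then $\chi=1$ on $[0,1]$, $\chi=0$ outside $[-r,1+r]$, and $|\chi^{(j)}|\le(Cm)^j$ for $j\le m+2$. By Cauchy's estimates and Leibniz's rule, $|(\chi\varphi)^{(j)}|\le E(Cm)^j$ for these $j$. Integrating by parts, we see that $G(z)=\int\chi\varphi\,e^{-z\tau}\dd\tau$ satisfies
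\begin{equation}\label{eq:laplace}
|G(z)|\le EC^m(1+|z|/m)^{-m-2},\qquad0\le\operatorname{Re}z\le m .
\end{equation}

Write $P(z)=\sum_i\alpha_iz^i/i!=\alpha\prod_{i\le d}(z-z_i)$, with $d\le m$. Since $m^i/i!\ge1$ for $i\le m$,
\[
|\alpha|\prod_i(m+|z_i|)\ge\max_{|z|=m}|P(z)|\ge1 .
\]
If $\operatorname{Re}z=x$, the inequality $m+|z_i|\le m+|z|+|z-z_i|$ gives
\[
\frac{|z-z_i|}{m+|z_i|}\ge\frac{|x-\operatorname{Re}z_i|\wedge m}{2(m+|z|)} .
\]
The average of $\log\big(1\wedge(|x-\operatorname{Re}z_i|/m)\big)$ over $x\in[0,m]$ is at least $-2$. So for some $x\in[0,m]$,
\begin{equation}\label{eq:line}
|P(z)|\ge\big(2e^2(1+|z|/m)\big)^{-m}\qquad\text{whenever }\operatorname{Re}z=x .
\end{equation}
Put $u(\tau)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}z=x}e^{z\tau}G(z)P(z)^{-1}\dd z$. By \eqref{eq:laplace} and \eqref{eq:line}, the integral converges absolutely and $|u|\le EC^m$ on $[0,1]$. By Fourier inversion, $P(\partial)u=\chi\varphi$ in the sense of distributions. Thus $P(\partial)(\phi-\operatorname{Re}u)=0$ on $(0,1)$. Since $K(\delta)>m$, we must have $EC^m>\delta$, which is the claim.
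\end{proof}

\begin{lemma}\label{lem:analytic}
Let $\phi$ be analytic on a neighbourhood of $[0,1]$, with $\phi(0)>0$. There is $C=C(\phi)$ such that, if $\delta\in(0,1)$ and $K(\delta)\ge2p$, then $\phi$ is $(p,R)$-resolving for every integer $R\ge(2^p/\delta)^C$.
\end{lemma}

\begin{proof}
Put $\varphi_i=(-1)^i\phi^{(i)}/i!$ for $0\le i<2p$, and $\varpi(t)=((t-\frac12)(1-t))_+$. The functions $\varphi_i$ and their derivatives are bounded by $C^p$. Together with Lemma~\ref{lem:indep}, this shows that their Gram matrix in $L^2(\varpi\dd t)$ has smallest eigenvalue at least $(2^{-p}\delta)^C$. Inverting it, we find functions $w_k\in\varpi\cdot\operatorname{span}(\varphi_i)$ that are $(2^p/\delta)^C$-Lipschitz and satisfy $\int w_k\varphi_i=\mathbf 1_{\{i=k\}}$. For $0\le s\le\frac12\le t\le1$,
\[
\phi(t-s)=\sum_{i<2p}\varphi_i(t)s^i+O(C^ps^{2p}).
\]
Integrating against $w_k$ gives (i). If $C$ is large, then $\rho_0\le2^{-C}$ is so small that $\phi\ge\phi(0)/2$ on $[0,\rho_0]$. The product in (ii) is then at least $p!\,(1\wedge(\phi(0)/2))^p$, which is at least $p^p/R$.
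\end{proof}

We next recover event times from their power sums. As in Prony's method, we use Newton's identities. The point is to do so with very little memory, since the physical state cannot hold all the power sums at once.

Let $p\ge7$ be prime, let $\Zp$ be the field with $p$ elements, and let $D\ge1$. Put
\[
M=2^pp^D,\qquad\eta=M^{-9},\qquad\upsilon=1/(4p^{D+1}).
\]
We identify a label $r\in\Zp^D$ with the integer whose base-$p$ digits are $r_1,\dots,r_D$, the first being the most significant. For $1\le j\le p$, \emph{slot} $j$ is the interval $[(j-\frac12)/p,\,j/p]$. It contains the \emph{cells}
\[
J_{j,r}=\tfrac{j-1/2}{p}+\big(2r\upsilon,(2r+1)\upsilon\big],\qquad r\in\Zp^D .
\]

\begin{lemma}[Decoding]\label{lem:decode}
Let $z_j\in J_{j,r^j}$ for $1\le j\le p$, and put $y_k=\frac1p\sum_jz_j^k$ for $1\le k\le p$. For each $j$, the label $r^j$ can be found by a procedure with the following properties. It asks for the value of some $y_k$ at most $pM$ times, in an order fixed in advance. Between questions it is in one of $M^C$ states, and its transitions can be computed in time $M^C$. It is correct whenever every answer is within $\eta$ of the truth, even if repeated questions receive different answers.
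\end{lemma}

\begin{proof}
Let $u=(j-\frac12)/p+(2r+\frac32)\upsilon$. The number $(-1)^{p-j}\prod_i(u-z_i)$ is positive exactly when $r\ge r^j$. We have $|u-z_j|\ge\upsilon/2\ge1/M$, and $|u-z_i|\ge|i-j|/(2p)$ for $i\ne j$. Therefore
\[
\Big|\prod_i(u-z_i)\Big|\ge\frac{(j-1)!\,(p-j)!}{M(2p)^{p-1}}\ge\frac{(4e)^{-p}}{M}\ge M^{-5}.
\]
The identity $\prod_i(1-z_ix)=\exp(-\sum_k\sum_iz_i^kx^k/k)$ gives
\[
\prod_i(u-z_i)=\sum_{|\mathbf m|\le p}u^{p-|\mathbf m|}\prod_{k=1}^p\frac{(-p/k)^{m_k}}{m_k!}\,y_k^{m_k},\qquad|\mathbf m|=\sum_kkm_k .
\]
There are at most $2^p$ terms, and each has at most $p$ factors $y_k\in[0,1]$. By comparison with the series of $(1-x)^{-p}$, the absolute values of the coefficients sum to at most $\binom{2p}{p}\le M^2$.

Evaluate the sum term by term. Ask one question for each factor and clip the answer to $[0,1]$. Round the running product and the running sum to multiples of $\eta$. The error is at most $2p\eta M^2+2^p\eta\le M^{-6}$, so the sign is correct. Repeat this for every $r$, and remember the first one that gives a positive result.
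\end{proof}

\subsection{The reduction}

\begin{proposition}\label{prop:reduction}
There are constants $C_1,C$, depending only on $\kappa$, with the following property. A solver or learner with running time $\mathcal T$ yields a randomized algorithm whose input is a prime $p\ge7$, an integer $R$ and a sparse formula with $pD$ variables. Whenever $\phi$ is $(p,R)$-resolving, it decides satisfiability in time
\[
O\big((B\,\mathcal T(B^{-C_1}))^C\big),\qquad B=R\,2^pp^D .
\]
\end{proposition}

\begin{proof}
We write $\poly$ for any quantity bounded by $B^C$, with $C$ depending only on $\kappa$. Put $\ell=pD$. Reading a negated variable as $1-x_i$, define over $\Zp$
\[
F(x)=\prod_{\text{clauses}}\Big(1-\prod_{\text{literals }l}(1-l(x))\Big),\qquad
F_e(x_1,\dots,x_e)=\sum_{x_{e+1},\dots,x_\ell\in\{0,1\}}F(x).
\]
These polynomials have degree at most $3$ in each variable, and $F_{e-1}(x)=F_e(x,0)+F_e(x,1)$. The constant $F_0$ equals $1$ if the formula is satisfiable, and $0$ otherwise.

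\paragraph{Step 1: the window and the test functions.}
Let $\rho$ be the largest power of $\frac12$ with $\rho^p\le\eta/(8R)$. Then $\rho\le\rho_0$ and $\rho^{-p}\le\poly$. With $w_k$ as in Definition~\ref{def:resolving}, the function $w=w_k/(p\rho^k)$ is $R\rho^{-p}$-Lipschitz, vanishes outside $[2\rho,1]$, and satisfies
\[
|pf_w(\rho z)-z^k|\le R\rho^{p}\le\eta/8,\qquad z\in[0,1].
\]
Such a function, with $\eta/2$ in place of $\eta/8$, can be found in time $\poly$ by linear programming. Indeed, the supremum and the Lipschitz constant of $f_w$ are at most $\|\phi\|_1$ times those of $w$. It therefore suffices to search among piecewise linear $w$ on a grid of mesh $1/\poly$, with the same support and slope constraints, and to impose the tolerance $\eta/4$ at the points $z$ of such a grid. The coefficients are computed within $1/\poly$ from (S2) and the formula $f_w(s)=-\int_0^1w'(s+\tau)\big(\int_0^\tau\phi\big)\dd\tau$. From now on $w_k$ denotes the function found in this way, and $f_k=f_{w_k}$.

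Let $\mathcal G$ be the set of $\tau\in\R^p$ such that $\tau_j/\rho$ lies in a cell of slot $j$ for every $j$. For $\tau\in\mathcal G$ put $S_k(\tau)=\sum_jf_k(\tau_j)$. With $y_k$ as in Lemma~\ref{lem:decode} for $z=\tau/\rho$,
\begin{equation}\label{eq:Sk}
|S_k(\tau)-y_k|\le\eta/2 .
\end{equation}
We call a history \emph{good} if it has exactly $p$ events in $(0,\rho]$ and their times form a vector $\tau\in\mathcal G$. Good histories have density
\[
\mathsf d(\tau)=\prod_j\lambda_{\tau_j}\exp\Big(-\int_0^\rho\lambda_t\dd t\Big)\ge p^pR^{-2}
\]
on $\mathcal G$, by Definition~\ref{def:resolving}. The volume of $\mathcal G$ is $(\rho/4p)^p$.

Finally, put
\[
\Xi_k=\int_{(\rho,1]}(w_k-f_k)\dd N-\int_0^1w_k\dd t .
\]
Since $\int w_k\lambda\dd t=\int w_k\dd t+\int f_k\dd N$, we have $\Xi_k-S_k(\tau)=\int_{(2\rho,1]}w_k\dd\widetilde N$ on good histories. Hence
\begin{equation}\label{eq:unbiased}
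\E[\Xi_k\mid\mathcal F_{2\rho}]=S_k(\tau)\qquad\text{on good histories.}
\end{equation}

\paragraph{Step 2: two finite-state problems.}
We describe a problem that depends on a fine $\vartheta\in\{0,1\}$. Its time step $\Delta=1/(I+1)$ divides all the times named below, and is chosen in Step~3 together with the cap $\bar n>p$. The state contains the previous count, so the rules can refer to the events of the last step. As soon as the counts show that the history is not good, the state becomes idle and nothing is paid.

\emph{Writing, on $(0,\rho]$.} The state holds a claim $v\in\Zp$, initially $0$. Suppose that $j-1$ events have occurred when the interval $\rho J_{j,r}$ begins. At that time the controller must put in the state polynomials $\pi_1,\dots,\pi_D$ over $\Zp$, of degree at most $3$, such that
\begin{equation}\label{eq:sumcheck}
\pi_1(0)+\pi_1(1)=v,\qquad\pi_{d+1}(0)+\pi_{d+1}(1)=\pi_d(r_d)\quad(1\le d<D).
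\end{equation}
For $r=0$ it chooses all of them. For $r>0$, let $d$ be the first digit in which $r$ differs from $r-1$. It must then keep $\pi_1,\dots,\pi_d$ and may choose the others. A legal choice always exists. If the $j$-th event falls in $\rho J_{j,r}$, the claim becomes $\pi_D(r_D)$. The label $r^j=r$ is not recorded in the state.

\emph{Reading, on $[\rho,2\rho]$.} The state now runs an evaluation of $F(r^1,\dots,r^p)$, one literal at a time, with two running products in $\Zp$. It obtains the digit needed for each literal from the procedure of Lemma~\ref{lem:decode}. This takes $q\le3\ell pM$ questions, and we may assume $q\ge1$. Their indices $k(1),\dots,k(q)$ are fixed in advance. Put $u_l=\rho+(l-1)\rho/q$. At time $u_l$, if there has been no event since $\rho$, the controller answers question $l$ with a number $A_l\in[-2,2]\cap\Delta\mathbb Z$. If there is no event in $(\rho,2\rho]$ and the computed value differs from the claim, the run is \emph{rejected} and the fine $\vartheta$ is paid.

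\emph{Audit.} If the first event after $\rho$ falls in $(u_l,u_{l+1}]$ with $l\le q$, the evaluation stops. The state keeps $k=k(l)$ and $A_l$, and the controller owes
\begin{equation}\label{eq:score}
A_l^2-2A_l\,\Xi_k .
\end{equation}
This is charged as follows. At the step that detects the event, the cost is $A_l^2+2A_l\int w_k$. At that step and all later ones, the cost $-2A_l(w_k-f_k)(t_i)(n_i-n_{i-1})$ is added, with $f_k$ computed within $\Delta$.

The polynomials take $p^{4D}\le M^4$ values, and there is a bounded number of other registers. So the problem has size $(B\bar n/\Delta)^C$, and its tables can be computed within a time of the same form.

\paragraph{Step 3: the expected cost.}
Put
\[
G=\frac{\rho^p}{4^pR^2M^4}\cdot\frac{\rho\,\eta^2}{4qR}\ge\frac1{\poly}.
\]
This number does not depend on $\Delta$ or $\bar n$. The function $w_k-f_k$ is $\poly$-Lipschitz and vanishes at $1$. So the amount charged differs from \eqref{eq:score} by at most $\poly\cdot(\Delta(1+N_1)+(N_1-\bar n)_+)$, whose mean is at most $\poly\cdot(\Delta+1/\bar n)$. We take $1/\Delta$ and $\bar n$ of size $\poly$, large enough that this mean is at most $G/40$ and that the requirements of Step~4 are met.

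Fix a strategy and $\tau\in\mathcal G$. Let $A_l(\tau)$ be its answers along the path with no event in $(\rho,2\rho]$. Given the good history $\tau$, let $q_l(\tau)$ be the probability that question $l$ is audited, and $q_\infty(\tau)$ the probability that none is. These do not depend on the strategy. The intensity is at least $1$, and its integral until the next event is at most $1+p\|\phi\|_1$. Hence
\begin{equation}\label{eq:ql}
q_l\ge\rho/(qR),\qquad q_\infty\ge1/R .
\end{equation}
The audited question and its answer are $\mathcal F_{2\rho}$-measurable. By \eqref{eq:unbiased}, the cost of the strategy is within $G/40$ of
\begin{equation}\label{eq:cost}
U_0+\int_{\mathcal G}\Big(\sum_{l\le q}q_l\,(A_l-S_{k(l)})^2+\vartheta\,q_\infty\mathbf 1_{\{\text{rejected}\}}\Big)\mathsf d(\tau)\dd\tau ,
\end{equation}
where $U_0=-\int_{\mathcal G}\sum_lq_lS_{k(l)}^2\,\mathsf d\dd\tau$ depends neither on the strategy nor on $\vartheta$. In particular $U^-\ge U_0-G/20$.

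\paragraph{Step 4: honest play.}
Suppose that $\vartheta=0$ or that the formula is unsatisfiable. The counts determine each $\tau_j$ within $\Delta$. So a strategy that uses only the counts can give answers within $\poly\cdot\Delta$ of $S_{k(l)}$. We require this bound to be at most $\eta/2$, and its square to be at most $G/40$.

If $\vartheta=0$, any legal polynomials will do. If the formula is unsatisfiable, the controller plays
\begin{equation}\label{eq:honest}
\pi_d=F_{(j-1)D+d}(r^1,\dots,r^{j-1},r_1,\dots,r_{d-1},\,\cdot\,).
\end{equation}
This is legal because $F_0=0$, and the final claim is $F(r^1,\dots,r^p)$. By \eqref{eq:Sk} and Lemma~\ref{lem:decode}, the run is not rejected. In both cases $U^+\le U_0+G/20$.

\paragraph{Step 5: a false claim is costly.}
Suppose that $\vartheta=1$ and that the formula is satisfiable. Call the claim after $j$ events \emph{false} if it differs from $F_{jD}(r^1,\dots,r^j)$. The initial claim is false.

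Fix a strategy, and fix $\tau_1,\dots,\tau_{j-1}$ leading to a false claim. Until the $j$-th event the strategy follows a deterministic path. This path assigns polynomials to every cell of slot $j$, independently of $\tau_j$. By the rule on keeping polynomials, $\pi_d$ depends on the cell only through $r_1,\dots,r_{d-1}$.

By \eqref{eq:sumcheck}, $\pi_1$ differs from the polynomial \eqref{eq:honest}, so the two agree at no more than $3$ points. For every other $r_1$, \eqref{eq:sumcheck} shows that $\pi_2$ differs from \eqref{eq:honest}, and so on. Thus at least $(p-3)^D$ of the $p^D$ cells lead to a false claim after $j$ events. The cells have equal length. By Fubini's theorem, the final claim is false on a subset of $\mathcal G$ of relative volume at least
\[
(1-3/p)^{pD}\ge e^{-6D}\ge M^{-4}.
\]

Take $\tau$ in this subset. If all answers are within $\eta/2$ of $S_{k(l)}(\tau)$, then $F(r^1,\dots,r^p)$ is computed correctly and the run is rejected. Otherwise one of the squares in \eqref{eq:cost} exceeds $\eta^2/4$. In either case, by \eqref{eq:ql}, the bracket in \eqref{eq:cost} is at least $\rho\eta^2/(4qR)$. The density and volume bounds of Step~1 show that the integral is at least $G$. Hence $U^-\ge U_0+G-G/20$.

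\paragraph{Step 6: conclusion for solvers.}
Apply Lemma~\ref{lem:embed} to both problems, with $\delta=G/20$. Estimate each of the two numbers $\Lambda_0V$ within $G/20$. Accuracy $\eps=B^{-C_1}$ suffices for this, and a median over a bounded number of runs makes the failure probability small. If the formula is unsatisfiable, the two estimates differ by at most $0.3\,G$. If it is satisfiable, they differ by at least $0.7\,G$. Each oracle call is answered in time polynomial in $B$ and in the length of the call. This gives the stated running time.

\paragraph{Step 7: conclusion for learners.}
The expected cost of the last episode of a learner lies in $[V,V+\eps]$. It therefore suffices to simulate $O(\eps^{-2})$ independent runs of the learner and to average, after increasing $C_1$. In \eqref{eq:hard}, the counts on a grid of mesh $h_1$ that refines the learner's grid determine its observations. They also determine its cost within $O(h_1(1+N_1))$. So we only need to sample these counts within $\eps'$ in total variation, in time polynomial in $R/(h_1\eps')$.

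We use the branching construction of Hawkes and Oakes \cite{HO}. Round every immigration time and every delay from parent to child up to a multiple of $h_2$. The result is a branching process on a grid, with Poisson offspring numbers whose means are computable by (S2). Each event moves by at most $N_1h_2$. For any $m$, the counts are unchanged unless $N_1>m$ or an event lies within $mh_2$ to the left of a multiple of $h_1$. This has probability at most $R/m+Rmh_2/h_1$. We choose $m$, and then $h_2$, to make it at most $\eps'/2$, and we stop any simulation that exceeds $m$ events. Polynomially many Poisson variables are then needed, each with inverse polynomial accuracy.
\end{proof}

\subsection{Complexity of Hawkes control}

\begin{theorem}[Every kernel]\label{thm:rank}
Suppose that Assumptions~\ref{ass:standing} and \ref{ass:eth} hold. If $K(0)=\infty$, then $\omega(\phi)=\infty$. If $K(0)<\infty$, then
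\[
c_0\,\frac{K(0)}{\log(K(0)+2)}\le1+\omega(\phi)\le C\,(K(0)+1).
\]
Here $c_0>0$ depends only on $\kappa$, and $C$ depends only on the dimensions, $L$, $\kappa$ and $\|\phi\|_\infty$. In particular, a solver with running time polynomial in $1/\eps$ exists if and only if $\phi$ is an exponential polynomial. The lower bounds also hold for learners.
\end{theorem}

\begin{proof}
The upper bound follows from Proposition~\ref{prop:upper}, since $K(\delta)\le K(0)$.

Suppose that a solver or learner has $\mathcal T(\eps)=O(\eps^{-q})$. Fix a prime $p\ge7$ with $2p\le K(0)$, and let $R$ be given by Lemma~\ref{lem:general}. Pad a sparse formula with $\ell$ variables to $p\lceil\ell/p\rceil$ variables by adding unit clauses. Then $B=O(p^{\ell/p})$, and Proposition~\ref{prop:reduction} decides the formula in time $O(p^{C(1+q)\ell/p})$. By Lemma~\ref{lem:sat},
\[
C(1+q)\log_2p\ge s_0\,p .
\]
If $K(0)=\infty$, this fails for large $p$. If $28\le K(0)<\infty$, Bertrand's postulate lets us take $p\ge K(0)/4$. Smaller values of $K(0)$ are covered by decreasing $c_0$.
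\end{proof}

\begin{theorem}[Dependence on the accuracy]\label{thm:analytic}
Suppose that Assumptions~\ref{ass:standing} and \ref{ass:eth} hold. Let $\phi$ be analytic on a neighbourhood of $[0,1]$, with $\phi(0)>0$ and $K(0)=\infty$. There are constants $c_0,C>0$ such that:
\begin{enumerate}
\item[(i)] some deterministic solver has $\log\mathcal T(\eps)\le C\,K(\eps^C)\log(1/\eps)$ for all small $\eps$;
\item[(ii)] no solver and no learner has
\[
\log\mathcal T(\eps)\le c_0\,\frac{K(\eps^{c_0})}{\log K(\eps^{c_0})}\,\log(1/\eps)\qquad\text{for all small }\eps .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $k_n=K(2^{-n})$. By Bernstein's theorem on polynomial approximation of analytic functions, $k_n\le Cn$. Also $k_n\to\infty$. Indeed, a uniform limit of exponential polynomials of order at most $m$ is again one, as is seen by normalizing their equations and passing to a subsequence. Part (i) now follows from Proposition~\ref{prop:upper}.

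Suppose that the bound in (ii) holds. Put $\ell_n=nk_n/\log(k_n+2)$. For large $\ell$, let $n$ be the least integer with $\ell_n\ge\ell$. Since $\ell_{n-1}<\ell$ and $k_n\to\infty$, we have $n=o(\ell)$. Choose a prime $p\in[k_n/4,k_n/2]$ and put $D=\lceil\ell/p\rceil$. Then $p\le Cn$ and
\[
D\log p\le\log p+\ell_n\,\frac{\log p}{p}\le Cn .
\]
By Lemma~\ref{lem:analytic}, $\phi$ is $(p,2^{C_0n})$-resolving for a fixed integer $C_0$. So Proposition~\ref{prop:reduction} applies with $B\le2^{Cn}$, at an accuracy $\eps\ge2^{-C_2n}$ that tends to $0$ as $\ell\to\infty$. None of these constants depends on $c_0$.

If $c_0\le1/(2C_2)$, then $K(\eps^{c_0})\le k_{n-1}$, and therefore
\[
\log\mathcal T(\eps)\le Cc_0\,\ell_{n-1}<Cc_0\,\ell .
\]
Given the two integers $p$ and $n$, we thus decide sparse formulas with $\ell$ variables in time $\exp(Cc_0\ell+o(\ell))$. For small $c_0$ this contradicts Lemma~\ref{lem:sat}.
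\end{proof}

\section{Illustrations}\label{sec:examples}

We return to the three families of kernels tested in \cite{BMY}, with rational parameters, so that (S2) holds with an absolute $\kappa$. Assumption~\ref{ass:eth} remains in force.

\paragraph{Exponential kernels and their mixtures.}
A single exponential has $K(0)=1$, so the problem is solvable in polynomial time. A mixture of $K$ exponentials with distinct rates and nonzero weights has $K(0)=K$, and hence $1+\omega(\phi)\ge c_0K/\log(K+2)$. Its Hamilton--Jacobi--Bellman equation is very special: the memory variables have linear dynamics, are all driven by one counting process, and do not appear in the cost. It nevertheless suffers from the curse of dimensionality in $K$, for every choice of rates and weights and every numerical method.

\paragraph{Erlang kernels.}
The kernel $\tau^{m-1}e^{-\beta\tau}$ has $K(0)=m$. For the case $m=2$ of \cite{BMY} the problem is solvable in polynomial time. The exponent grows almost linearly with the number of phases.

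\paragraph{Power-law kernels.}
Here the number of factors can be determined up to constants.

\begin{corollary}\label{cor:power}
Let $\phi(\tau)=\phi_0(\tau+\tau_0)^{-\alpha}$, with $\phi_0,\tau_0,\alpha>0$ rational. Some deterministic solver runs in time $\exp(C\log^2(1/\eps))$. For some $c_0>0$, no solver and no learner runs, for all small $\eps$, in time
\[
\exp\Big(c_0\,\frac{\log^2(1/\eps)}{\log\log(1/\eps)}\Big).
\]
\end{corollary}

\begin{proof}
We know that $K(\delta)\le C\log(1/\delta)$ for small $\delta$. By Theorem~\ref{thm:analytic}, it suffices to prove a reverse inequality.

Let $\psi$ have order at most $m\ge1$ and be within $\delta$ of $\phi$. The translates of $\psi$ span a space of dimension at most $m$, so the matrix $(\psi(\frac{i+j}{2m}))_{0\le i,j\le m}$ has a unit null vector $v$. Write $\phi(\tau)=\int_0^\infty e^{-\beta\tau}\nu(\beta)\dd\beta$, with $\nu(\beta)=\phi_0\beta^{\alpha-1}e^{-\tau_0\beta}/\Gamma(\alpha)$. Then
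\[
(m+1)\delta\ge\sum_{i,j}v_iv_j\,\phi\Big(\frac{i+j}{2m}\Big)\ge\int_{2m}^{4m}\Big(\sum_iv_ie^{-\beta i/2m}\Big)^2\nu(\beta)\dd\beta\ge e^{-Cm}\int_{e^{-2}}^{e^{-1}}\Big(\sum_iv_ix^i\Big)^2\dd x .
\]
The orthonormal polynomials of degree at most $m$ on a fixed interval have coefficients bounded by $C^m$. So the last integral is at least $e^{-Cm}$, and $m\ge\log(1/\delta)/C$.
\end{proof}

By Proposition~\ref{prop:upper}, the time $\exp(C\log^2(1/\eps))$ suffices for every Lipschitz kernel. The power law is thus, up to the iterated logarithm, as hard as any Lipschitz kernel.

\paragraph{Conclusion.}
The number of Markov factors is a feature of the control problem itself, and other representations of the past can save at most a logarithm in the exponent. The lower bounds are conditional, which Remark~\ref{rem:pspace} shows to be unavoidable at present. They concern the worst Lipschitz cost at each accuracy, so they do not conflict with the good results reported in \cite{BMY} for a scalar state and quadratic costs. They show that a polynomial guarantee for such methods must use structure beyond Lipschitz regularity. We do not settle whether the factor $\log K$ can be removed. Our construction also does not cover a one-dimensional physical state, or Brownian noise of fixed strength in every coordinate.

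\end{document}
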